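# The exact range of validity of the bootstrap goodness-of-fit tests for the bivariate Poisson distribution

Claude

*Autonomous unpublished manuscript*

## Introduction

Paired counts are recorded on very different scales. Claims per policy have means close to zero, while counts of visits or particles can have means larger than the sample size. The two coordinates may be independent or almost equal. The bivariate Poisson distribution (BPD) is the basic model in all these situations, so it matters in which of them a test of its fit can be trusted.

Novoa-Muñoz (2018) [9] studies three tests built on the probability generating function (pgf), with statistics $R_n$, $S_n$ and $W_n$; see also Novoa-Muñoz and Jiménez-Gamero (2014, 2016) [11, 12]. They extend univariate tests of Rueda et al. (1991) [14], Baringhaus and Henze (1992) [3], and Nakamura and Pérez-Abreu (1993) [8]. The central result of [9], Theorems 2.2.7 and 3.2.3, is that the parametric bootstrap estimates the null distributions consistently at each *fixed interior* parameter.

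The later test of Novoa-Muñoz (2019) [10] has the same guarantee, and Wang and Weiß (2026) [15] explore directed tests based on Stein identities. In one dimension, Gürtler and Henze (2000) [6] let the mean vary with $n$, but require a positive finite limit. On the boundary the bootstrap can fail, as shown by Andrews (2000) [1]. Letting the estimator leave the parameter space is a remedy due to Feng and McCulloch (1992) [5], and was suggested for independent coordinates in [12]. We know of no earlier result for these tests that is uniform in the parameter.

We determine how far the bootstrap theorem of [9] extends. Let $\lambda$ be the larger of the two means. The bootstrap is consistent, and the level is asymptotically correct, *uniformly* over the following ranges, boundary included:

| Statistic | Range of validity |
|---|---|
| $R_n$ | $n^{-1/2}\ll\lambda\ll n^{3/4}$ |
| $S_n$ | $n^{-1/2}\ll\lambda\ll n^{3}$ |
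| $W_n$ | $n^{-1/2}\ll\lambda\ll n^{1/2}$ |

Nothing is assumed about the smaller mean or the correlation, and **all six limits are sharp**. At the lower limit, a nominal 5% test can have limiting level 9.5%.

A sharp statement requires a definite estimator and weight. We use the moment estimator, one of those admitted in [9], and the power weights used there. We make no claim for other choices.

Section 1 gives the definitions, the main theorem and the uniform estimates behind it. Section 2 treats the Cramér–von Mises type statistics, and Section 3 treats $W_n$. Section 4 proves sharpness and completes the proof of the theorem. Section 5 deals with alternatives.

## 1. Preliminary results and definitions

### 1.1 Notation

- $\overline\Theta=\{\theta\in\mathbb R^3:0\le\theta_3\le\min(\theta_1,\theta_2)\}$, and $\Theta$ is its interior.
- $\lambda=\max(\theta_1,\theta_2)$ and $\mu=\min(\theta_1,\theta_2)$.
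- Under $P_\theta$, $X=(Y_1+Y_3,Y_2+Y_3)$, where the $Y_l$ are independent Poisson variables with means $\omega_1=\theta_1-\theta_3$, $\omega_2=\theta_2-\theta_3$, $\omega_3=\theta_3$.
- For a point $z$ or $u$ of $\mathbb C^2$, $y$ denotes that point minus $\mathbf 1=(1,1)$. Always $\{i,j\}=\{1,2\}$.
- $g_\theta(z)=\exp(\theta_1y_1+\theta_2y_2+\theta_3y_1y_2)$ for $\theta\in\mathbb R^3$. For $\theta\in\overline\Theta$ this is the pgf of $P_\theta$.
- $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\Phi$ is the standard normal distribution function.
- $C,c,\gamma$ are positive constants, independent of $n$ and $\theta$, which may change from line to line.

Parameters may depend on $n$, and we usually omit this index.

### 1.2 The tests and the main result

Let $\boldsymbol X_k=(X_{1k},X_{2k})$, $1\le k\le n$, be iid, with empirical pgf $g_n(z)=n^{-1}\sum_kz_1^{X_{1k}}z_2^{X_{2k}}$. Let $\hat\theta_1,\hat\theta_2$ be the sample means and $\hat\theta_3$ the sample covariance with divisor $n$. Put
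$$D_i=\partial_ig_n-(\hat\theta_i+\hat\theta_3y_j)g_n,\qquad w(u)=u_1^{a_1}u_2^{a_2},$$
with fixed $a_1,a_2>-1$. The first two statistics are
$$R_n=n\int_{[0,1]^2}(g_n-g_{\hat\theta})^2w\,du,\qquad S_n=n\int_{[0,1]^2}(D_1^2+D_2^2)\,w\,du .$$
The third, $W_n$, is $n$ times the sum of the squared coefficients of $D_1$ and $D_2$ as polynomials in $z$. The factor $n$ is absent in [9] and does not affect the test.

Let $T_n$ be any of the three, and let $G_{n,\theta}$ be its distribution function under $P_\theta$. Resamples are drawn from $P_{\tilde\theta}$, where $\tilde\theta$ is obtained from $\hat\theta$ by moving $\hat\theta_3$ to the nearest point of $[0,\min(\hat\theta_1,\hat\theta_2)]$. When $\hat\theta\in\Theta$, this is the bootstrap of [9]. The estimator inside the statistic is never truncated.

The bootstrap $p$-value is $p^*=1-G_{n,\tilde\theta}(T_n-)$. We measure the errors in distribution and in level by
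$$\Delta_n(\theta)=E_\theta\sup_x|G_{n,\tilde\theta}(x)-G_{n,\theta}(x)|,\qquad \Lambda_n(\theta)=\sup_{0<\alpha<1}|P_\theta(p^*\le\alpha)-\alpha| .$$

**Theorem 1.1.** *Let $0\le\underline\lambda_n\le1\le\overline\lambda_n\le\infty$ and $\Theta_n=\{\theta\in\overline\Theta:\underline\lambda_n\le\lambda\le\overline\lambda_n\}$. Put $\kappa=3/4$ for $R_n$, $\kappa=3$ for $S_n$ and $\kappa=1/2$ for $W_n$.*

*(a) For each statistic the following are equivalent:*

1. $\sup_{\Theta_n}\Delta_n\to0$;
2. $\sup_{\Theta_n}\Lambda_n\to0$;
3. $\sqrt n\,\underline\lambda_n\to\infty$ *and* $\overline\lambda_n=o(n^\kappa)$.

*(b) For $R_n$ and $S_n$, if $\sqrt n\,\underline\lambda_n\to\infty$, both errors tend to zero uniformly on the unbounded sets $\{\theta\in\overline\Theta:\mu\ge\underline\lambda_n\}$.*

For fixed $n$ both errors are continuous in $\theta$, because $P_\theta$ is continuous in total variation. The theorem, including necessity, is therefore unchanged if $\overline\Theta$ is replaced by $\Theta$.

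### 1.3 Preliminary results

We first reduce the problem to deterministic sequences, as in Beran (1997) [4] and Romano and Shaikh (2012) [13]. Let $\mathcal N_K(\theta)$ be the set of $\theta'\in\mathbb R^3$ with
$$|\theta_i'-\theta_i|\le K\sqrt{\theta_i/n}\quad(i=1,2),\qquad|\theta_3'-\theta_3|\le K\sqrt{\mu(1+\lambda)/n}.$$
A sequence $\theta'_n\in\overline\Theta$ is a *neighbour* of $\theta_n$ if $\theta'_n\in\mathcal N_K(\theta_n)$ for some fixed $K$. We call $\theta_n$ *stable* if the largest jump of $G_{n,\theta_n}$ tends to zero and $\sup_x|G_{n,\theta_n'}(x)-G_{n,\theta_n}(x)|\to0$ for every neighbour. In proving stability we may pass to subsequences.

**Lemma 1.2.** *Both $\hat\theta$ and $\tilde\theta$ belong to $\mathcal N_K(\theta)$ with probability at least $1-C/K$. If $\theta_n$ is stable, then $\Delta_n(\theta_n)\to0$ and $\Lambda_n(\theta_n)\to0$.*

**Proof.** The variable $(X_1-\theta_1)(X_2-\theta_2)$ has variance $\theta_1\theta_2+\theta_3+\theta_3^2\le2\mu(1+\lambda)$, and $E|(\hat\theta_1-\theta_1)(\hat\theta_2-\theta_2)|\le\sqrt{\lambda\mu}/n$. Markov's inequality gives the claim for $\hat\theta$. Since $\min(\hat\theta_1,\hat\theta_2)\ge\bar Y_3$, we have $|\tilde\theta_3-\theta_3|\le|\hat\theta_3-\theta_3|+|\bar Y_3-\theta_3|$, which gives it for $\tilde\theta$.

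Stability now yields $\sup_x|G_{n,\tilde\theta}(x)-G_{n,\theta_n}(x)|\to0$ in probability. Hence $p^*=1-G_{n,\theta_n}(T_n-)+o_P(1)$, which is asymptotically uniform because the jumps vanish. $\square$

Next we write the statistics in a common form. Let $\Pi_i$ take the first-order Taylor polynomial in $z_i$ at $z_i=1$, and let $\Pi=\Pi_1\Pi_2$. Put $F=g_n/g_{\hat\theta}$. The moment equations say exactly that $\Pi F=1$. Therefore
$$T_n=\|\sqrt n\,g_{\hat\theta}\,LF\|^2,\qquad L=\begin{cases}I-\Pi&\text{for }R_n,\\ \nabla(I-\Pi)&\text{for }S_n,\ W_n.\end{cases}\tag{1}$$
For $R_n$ and $S_n$ the norm is that of $L^2(w)$. For $W_n$ it is the $\ell^2$ norm of the coefficients, which equals the $L^2$ norm on the torus $|z_1|=|z_2|=1$.

Define
$$r_i=\frac1{1+\theta_i},\qquad m_i=\frac{\theta_i}{1+\theta_i},\qquad\sigma=\sqrt{r_1r_2}\,(A_1m_1+A_2m_2),$$
where $A_i=r_i$ for $R_n$, and $A_i=1+r_ir_j^{-1/2}$ for $S_n$ and $W_n$. For $u\in[0,1]^2$ put $s=s(u)=\theta_1|y_1|+\theta_2|y_2|$. Then
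$$e^{-s}\le g_\theta(u)\le e^{-s/2},\qquad|y_i|\le r_i(1+s),\qquad\int e^{-\gamma s}w\,du\le Cr_1r_2.\tag{2}$$

For $p\in\{2,4\}$, let $\mathcal U_p(u)$ be the union of the complex polydiscs
$$|z_i-v_i|\le r_i^{1/2}m_i^{-1/p},\qquad|z_j-v_j|\le r_j^{1/2},$$
over $u\le v\le\mathbf 1$ (coordinatewise) and both orders of $(i,j)$. A random entire function $H$ is *$p$-controlled* if
$$g_\theta(u)\,\|H(z)\|_p\le Ce^{-\gamma s(u)}\qquad\text{for all }u\text{ and all }z\in\mathcal U_p(u).$$
If $\theta_i=0$, the functions considered below do not depend on $z_i$, so the infinite radius is harmless.

*Convention for $W_n$.* Until Section 3, $W_n$ is considered only for bounded $\lambda$, and constants may depend on the bound. For this statistic, $u$ and $v$ range over the closed complex unit bidisc, $s$ is replaced by $0$, and $g_\theta(u)$ by its modulus in inequalities. Both $|g_\theta(u)|$ and $r_i$ are then bounded away from $0$ and $\infty$.

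**Lemma 1.3.** *The function $M(z)=z_1^{X_1}z_2^{X_2}/g_\theta(z)$ is $p$-controlled for $p=2,4$. If $H$ is $p$-controlled, then for $u\le v\le\mathbf 1$, every multi-index $\beta$ and either $i$,*
$$g_\theta(u)\|\partial^\beta H(v)\|_p\le C_\beta\,e^{-\gamma s}\,r_1^{-\beta_1/2}r_2^{-\beta_2/2}\,m_i^{\beta_i/p},\tag{3}$$
$$g_\theta(u)\|LH(u)\|_p\le Ce^{-\gamma s}\big(A_1m_1^{2/p}+A_2m_2^{2/p}\big).\tag{4}$$

**Proof.** With $(\zeta_1,\zeta_2,\zeta_3)=(z_1,z_2,z_1z_2)$,
$$\log E|M(z)|^p=\sum_l\omega_l\,\chi(\zeta_l),\qquad\chi(\zeta)=|\zeta|^p-1-p\,\mathrm{Re}(\zeta-1).$$
Write $\zeta_l=x_l+\eta_l$, where $(x_1,x_2,x_3)=(v_1,v_2,v_1v_2)$. We have $|\eta_3|\le2|\eta_i|+|\eta_j|$, so the choice of radii gives $\omega_l(|\eta_l|^2+|\eta_l|^p)\le C$ for each $l$.

The function $\chi$ is a real polynomial of degree $p$ on the plane, with zero gradient at $1$, and $\chi(x)\le(p-1)(1-x)$ on $[0,1]$. Hence
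$$\begin{aligned}\chi(x+\eta)&\le(p-1)(1-x)+C(1-x)|\eta|+C(|\eta|^2+|\eta|^p)\\&\le(p-\tfrac12)(1-x)+C(|\eta|^2+|\eta|^p).\end{aligned}$$
Thus $E|M(z)|^p\le Cg_\theta(u)^{1/2-p}$, and (2) proves the first claim. For $W_n$, the bound $\chi(x+\eta)\le C(1+|\eta|^p)$ suffices.

Inequality (3) follows from Cauchy's formula and Minkowski's inequality. Taylor's formula gives
$$\begin{aligned}(I-\Pi)H&=y_1^2\int_0^1(1-t)\,\partial_1^2H(1+ty_1,u_2)\,dt+y_2^2\int_0^1(1-t)\,(\partial_2^2H+y_1\partial_1\partial_2^2H)(1,1+ty_2)\,dt,\\ \partial_1(I-\Pi)H&=y_1\int_0^1\partial_1^2H(1+ty_1,u_2)\,dt+y_2^2\int_0^1(1-t)\,\partial_1\partial_2^2H(1,1+ty_2)\,dt,\end{aligned}\tag{5}$$
and symmetrically for $\partial_2$. Insert (3), use $|y_i|\le r_i(1+s)$, and absorb the powers of $1+s$ into the exponential. This gives (4). $\square$

Put $h=g_\theta LM$, and let $h_k$ be its value at $\boldsymbol X_k$. Since $EM=1$, we have $Eh=0$. By (2), (4) and Minkowski's inequality,
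$$E\|h\|^2\le C\sigma^2,\qquad E\|h\|^4\le C(r_1r_2)^2(A_1^4m_1^2+A_2^4m_2^2).\tag{6}$$

**Lemma 1.4.** *Fix $K$ and let $\Omega_K=\{\hat\theta\in\mathcal N_K(\theta)\}$. For large $n$, the function $1_{\Omega_K}\sqrt n(F-1)$ is $2$-controlled, with constants depending on $K$. Along every parameter sequence,*
$$\Big\|\sqrt n\,g_{\hat\theta}LF-n^{-1/2}\sum_kh_k\Big\|=O_P(\sigma n^{-1/2}).$$

**Proof.** Let $\bar M=g_n/g_\theta$, and let $\psi$ be the exponent in $g_{\hat\theta-\theta}$. Then $g_{\hat\theta}=g_\theta e^\psi$ and $F=\bar Me^{-\psi}$. Since $\mu(1+\lambda)\le\theta_i(1+\theta_j)$ for both orders, on $\Omega_K$ we have
$$|\psi(z)|\le CKn^{-1/2}\{1+s(u)\},\qquad z\in\mathcal U_2(u).\tag{7}$$
Write
$$F-1=(\bar M-1)-\psi+\mathcal E,\qquad\mathcal E=(\bar M-1)(e^{-\psi}-1)+(e^{-\psi}-1+\psi).$$
By independence and Lemma 1.3, $\sqrt n(\bar M-1)$ is $2$-controlled. By (7), so are $1_{\Omega_K}n\mathcal E$ and $1_{\Omega_K}\sqrt n(F-1)$, because for large $n$ the factor $e^{|\psi|}$ is absorbed by $e^{-\gamma s}$.

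As $L\psi=0$, the difference in the statement equals
$$\sqrt n\,g_\theta L\mathcal E+(e^\psi-1)\sqrt n\,g_\theta LF.$$
On $\Omega_K$ its norm has root mean square at most $C_K\sigma n^{-1/2}$, by (2), (4) and (7). Lemma 1.2 completes the proof. $\square$

Let $\Sigma_\theta$ be the covariance operator of $h$. A direct computation gives $EM(z)M(z')=\exp B_\theta(z,z')$, where
$$\begin{aligned}B_\theta&=\theta_1y_1y_1'+\theta_2y_2y_2'+\theta_3\,\Xi,\\ \Xi&=y_1y_2'+y_2y_1'+y_1y_2(y_1'+y_2')+y_1'y_2'(y_1+y_2)+y_1y_2y_1'y_2'.\end{aligned}\tag{8}$$

**Lemma 1.5.** *The largest eigenvalue of $\Sigma_\theta$ is at least $c\sigma^2$.*

**Proof.** Let $\xi_\beta=\partial^\beta M(\mathbf 1)$ with $|\beta|\le3$. All coefficients in (8) are nonnegative, so $E\xi_\beta^2\ge\theta_1^{\beta_1}\theta_2^{\beta_2}$. Only those $\beta$ for which this bound is positive are needed.

By (8), $Q_\beta=E[M\xi_\beta]/\|\xi_\beta\|_2$ is a polynomial in $y$ of degree at most $6$. Its coefficient of $y^\beta$ is $\|\xi_\beta\|_2/\beta!$. By the Cauchy–Schwarz inequality, the largest eigenvalue is at least
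$$\|E[h\xi_\beta]\|^2/E\xi_\beta^2=\|g_\theta LQ_\beta\|^2.$$

On the box $|y_i|\le r_i/2$, both $g_\theta$ and $w$ are bounded below. Rescaling, and equivalence of norms in finite dimension, give
$$\|g_\theta Q\|\ge c\sqrt{r_1r_2}\,\max_\beta|q_\beta|\,r_1^{\beta_1}r_2^{\beta_2}$$
for every $Q=\sum q_\beta y^\beta$ of degree at most $6$. For bounded $\lambda$ the same holds on the torus.

For $R_n$, take $(\beta_i,\beta_j)=(2,0)$ to obtain $\|g_\theta LQ_\beta\|\ge c\sqrt{r_1r_2}\,r_im_i$. For $S_n$ and $W_n$, the same $\beta$ and the component $\partial_i$ give $c\sqrt{r_1r_2}\,m_i$. The choice $(\beta_i,\beta_j)=(2,1)$ and the component $\partial_j$ give $c\sqrt{r_1r_2}\,r_im_i\sqrt{\theta_j}$. Since $A_im_i\le2m_i+r_im_i\sqrt{\theta_j}$, the result follows. $\square$

## 2. Cramér–von Mises type statistics

Exchanging the coordinates if necessary, assume that $\theta_1=\lambda$ and $\theta_2=\mu$. Every sequence with $n\lambda^2\to\infty$ has a subsequence of one of three types:

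- (A) $\lambda$ is bounded and $n\lambda^2\to\infty$;
- (B) $\lambda\to\infty$ and $n\mu^2\to\infty$;
- (C) $\lambda\to\infty$ and $n\mu^2$ is bounded.

### 2.1 Gaussian approximation of the null distribution

**Proposition 2.1.** *Sequences of type (A) are stable for all three statistics. Sequences of type (B) are stable for $R_n$ and $S_n$.*

**Proof.** Let $\theta'$ be a neighbour. In case (A), $|\theta'-\theta|=o(\lambda)$. In case (B), $\theta_i'/\theta_i\to1$ for $i=1,2$. So $\theta'$ has the same type as $\theta$, and a comparable value of $\sigma$.

*Step 1: Gaussian approximation.* By (6), $E\|h\|^4/\sigma^4$ is $O(\lambda^{-2})$ in case (A) and $O(m_2^{-2})$ in case (B). In both cases it is $o(n)$, so $E\|h\|^3=o(\sqrt n\,\sigma^3)$.

Let $\mathcal Z_\theta$ be a centred Gaussian element with covariance $\Sigma_\theta$. If $f$ is smooth with compact support, $x\mapsto f(\|x\|^2)$ has a bounded third derivative. Replacing the $h_k$ one at a time by copies of $\mathcal Z_\theta$ (Lindeberg's method), and using Lemma 1.4, we obtain
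$$\big|Ef(T_n/\sigma^2)-Ef(\|\mathcal Z_\theta\|^2/\sigma^2)\big|\le C_f\,\frac{E\|h\|^3+E\|\mathcal Z_\theta\|^3}{\sqrt n\,\sigma^3}+o(1)\to0.$$
The same holds for $\theta'$.

*Step 2: comparison of covariances.* We claim that
$$\|\Sigma_{\theta'}-\Sigma_\theta\|_{HS}+|\operatorname{tr}\Sigma_{\theta'}-\operatorname{tr}\Sigma_\theta|=o(\sigma^2),\tag{9}$$
where $HS$ denotes the Hilbert–Schmidt norm. The kernel of $\Sigma_\theta$ is
$$g_\theta(u)g_\theta(u')\,L_uL_{u'}\exp B_\theta(u,u').$$

In case (A), this kernel is smooth in $\theta\in\mathbb R^3$, uniformly for $u,u'$ in the unit bidisc. It vanishes at $\theta=0$ together with its gradient, because $L$ annihilates $1+B_\theta$. The two kernels therefore differ by at most $C\lambda|\theta'-\theta|=o(\lambda^2)$. Since $\sigma\asymp\lambda$, (9) follows.

In case (B), fix $s_0$ and suppose that $s(u),s(u')\le s_0$. For $z\in\mathcal U_2(u)$ and $z'\in\mathcal U_2(u')$ we have $|y_i|,|y_i'|\le C\theta_i^{-1/2}$. Hence $|\Xi|\le C(\lambda\mu)^{-1/2}(1+\mu^{-1/2})$, and
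$$|B_\theta|\le C,\qquad|B_{\theta'}-B_\theta|\le Cn^{-1/2}(1+\mu^{-1/2})\to0.$$
Also $g_{\theta'}/g_\theta\to1$ uniformly on $\{s\le s_0\}$, as in (7). Cauchy's formula and (5), applied in both variables, show that the kernels differ by $o\{(A_1m_1+A_2m_2)^2\}$ uniformly on this region.

By (4), both kernels are everywhere bounded by $C(A_1m_1+A_2m_2)^2e^{-\gamma s(u)-\gamma s(u')}$. Integrating with (2), and then letting $s_0\to\infty$, proves (9).

*Step 3: conclusion.* Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $\Sigma_\theta$. In distribution,
$$\|\mathcal Z_\theta\|^2=\operatorname{tr}\Sigma_\theta+\sum_ke_k(\chi^2_{1k}-1),$$
with independent $\chi^2_1$ variables. The Hoffman–Wielandt inequality gives $\sum(e_k-e_k')^2\le\|\Sigma_\theta-\Sigma_{\theta'}\|_{HS}^2$. By (9), the two squared norms can be coupled to within $o_P(\sigma^2)$.

The variables $\|\mathcal Z_\theta\|^2/\sigma^2$ are tight by (6). By Lemma 1.5, they give mass at most $C\sqrt\varepsilon$ to any interval of length $\varepsilon$. Along a subsequence, $T_n/\sigma^2$ therefore has the same continuous limit law under $\theta$ and $\theta'$. Pólya's theorem gives stability. $\square$

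**Remark 2.2.** Case (A) used only $|\theta'-\theta|=o(\lambda)$. So whenever $\tilde\theta\to\theta\in\overline\Theta\setminus\{0\}$ almost surely, we have $\sup_x|G_{n,\tilde\theta}(x)-G_{n,\theta}(x)|\to0$ almost surely. This is the conclusion of [9] in its original form, now also on the boundary.

### 2.2 One large mean and one small mean

In case (C) the Gaussian approximation can fail, and we need a finer expansion. Let $N_l$ be the number of observations with $X_{2k}=l$, and put
$$\xi_n=\frac{\lambda}{\sqrt n}\Big(N_2-\frac{n\hat\theta_2^2}2\Big),\qquad\rho_n^2=\frac\lambda n\big\{N_2(1-2\hat\theta_2)^2+N_1\hat\theta_2^2\big\},$$
$$f_0=\sqrt\lambda\,y_2^2e^{\lambda y_1},\qquad f_1=\sqrt{2\lambda}\,(\lambda y_1)e^{\lambda y_1},\qquad f_2=\sqrt{\lambda/2}\,(\lambda y_1)^2e^{\lambda y_1}.$$
The substitution $x=-\lambda y_1$ shows that the Gram matrix of $f_0,f_1,f_2$ in $L^2(w)$ converges. The three norms and $\langle f_0,f_2\rangle$ have positive limits.

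**Lemma 2.3.** *In case (C) there are variables $Z_n,Z_n'$ whose conditional joint law, given the second coordinates, converges in probability to that of two independent standard normals, and for which*
$$(\lambda S_n)^{1/2}=\|\rho_nZ_n'f_0+Z_nf_1\|+o_P(1+\rho_n).\tag{10}$$
*If also $\lambda=o(n)$, then*
$$(\lambda^3R_n)^{1/2}=\|\xi_nf_0+Z_nf_2\|+o_P(1).\tag{11}$$
*Both formulas remain valid under any neighbour, with the same $\lambda$ and the same $f_l$.*

The variable $Z_n$ is essentially the dispersion index of the first coordinate. This index also arises when the weight concentrates at $1$; see Baringhaus et al. (2000) [2].

**Proof.** Put $H=\sqrt n(F-1)$, so that $R_n=\|g_{\hat\theta}H\|^2$ and $S_n=\|g_{\hat\theta}\nabla H\|^2$. We examine the three terms of
$$H=H(1,z_2)+y_1\,\partial_1H(1,z_2)+(I-\Pi_1)H.$$
Since $n\mu^3\to0$, we may assume that every $X_{2k}\le2$. Note that $N_2=O_P(1)$, $N_1=O_P(\sqrt n)$ and $\hat\theta_2=O_P(n^{-1/2})$.

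*First term.* Uniformly on bounded complex sets,
$$\begin{aligned}H(1,z_2)&=\sqrt n\,\big\{e^{-\hat\theta_2y_2}(1+\hat\theta_2y_2+N_2y_2^2/n)-1\big\}\\&=n^{-1/2}(N_2-n\hat\theta_2^2/2)\,y_2^2+O_P(n^{-1}).\end{aligned}\tag{12}$$

*Second term.* Expanding $D_1(1,z_2)$ in powers of $y_2$ gives
$$\partial_1H(1,z_2)=e^{-\hat\theta_2y_2}\big(Vy_2^2-n^{-1/2}\hat\theta_3N_2\,y_2^3\big),$$
where
$$V=n^{-1/2}\sum_kb_k(X_{1k}-\hat\theta_1),\qquad b_k=\binom{X_{2k}}2-\hat\theta_2X_{2k}.$$
With $|b|^2=\sum b_k^2$ we have $\rho_n^2=\lambda|b|^2/n$.

Let $\zeta_k=(Y_{1k}-\omega_1)/\sqrt{\omega_1}$. These variables are independent of the second coordinates, and $\omega_1\sim\lambda$. Define
$$Z_n=(2n)^{-1/2}\sum_{k:\,X_{2k}=0}(\zeta_k^2-1),\qquad Z_n'=|b|^{-1}\sum_kb_k\zeta_k.$$
If $b=0$, take for $Z_n'$ an independent standard normal variable.

The two sums involve disjoint sets of indices, so they are conditionally independent. The first is asymptotically standard normal by Lyapunov's theorem. So is the second, since its conditional cumulant of order $r\ge3$ is at most $\omega_1^{1-r/2}$ in absolute value.

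Now $X_{1k}-\hat\theta_1=\sqrt{\omega_1}(\zeta_k-\bar\zeta)+Y_{3k}-\bar Y_3$, and
$$\Big|\bar\zeta\sum b_k\Big|\le|\bar\zeta|\sqrt{N_1+N_2}\,|b|=o_P(1)\,|b|,\qquad\Big|\sum b_k(Y_{3k}-\bar Y_3)\Big|\le2(N_2+n\hat\theta_2^2)=O_P(1).$$
Hence $V=\rho_nZ_n'+o_P(1+\rho_n)$. Also $\hat\theta_3=o_P(\sqrt\lambda)$, so $n^{-1/2}|\hat\theta_3|N_2\le o_P(1)\rho_n$. Uniformly on bounded complex sets, therefore,
$$\partial_1H(1,z_2)=\rho_nZ_n'\,y_2^2+o_P(1+\rho_n).\tag{13}$$

*Third term.* We have $\partial_1^2H(\mathbf 1)=\sqrt n(\hat v-\hat\theta_1)$, where $\hat v$ is the sample variance of the first coordinate. The $Y_{3k}$ contribute $O_P(\sqrt{\lambda\mu/n}+\mu)$ to $\hat v$, and $\hat\theta_1=\omega_1+O_P(\sqrt{\lambda/n})$. It follows that
$$\partial_1^2H(\mathbf 1)=\sqrt2\,\lambda\{Z_n+o_P(1)\}.$$
By Lemma 1.4, and (3) with $\beta=(3,0)$ and $\beta=(2,1)$,
$$g_\theta(u)\big\|1_{\Omega_K}\{\partial_1^2H(v)-\partial_1^2H(\mathbf 1)\}\big\|_2\le C_Ke^{-\gamma s}(\lambda^{1/2}+\lambda\mu^{1/2})=o(\lambda)\,e^{-\gamma s}.$$
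By (7) and $\mu=O(n^{-1/2})$,
$$g_{\hat\theta}(u)=e^{\lambda y_1}\exp\{O_P(n^{-1/2})(1+s)\}.\tag{14}$$
Taylor's formula in $u_1$ now gives, in $L^2(w)$,
$$\lambda^{3/2}g_{\hat\theta}(I-\Pi_1)H=Z_nf_2+o_P(1),\qquad\lambda^{1/2}g_{\hat\theta}\,\partial_1(I-\Pi_1)H=Z_nf_1+o_P(1).$$

*Assembly.* The last formula and (13) give the component $\partial_1$ in (10). The three terms contribute $O_P(n^{-1/2})$, $O_P\{(1+\rho_n)/\lambda\}$ and $O_P(1/\lambda)$ to the norm of $\lambda^{1/2}g_{\hat\theta}\partial_2H$, by (12), (13) and (3) respectively. This proves (10).

If $\lambda=o(n)$, then $\rho_n=o_P(1)$, so the second term contributes $o_P(1)$ to $\lambda^{3/2}g_{\hat\theta}H$. By (12) and (14), the first contributes $\xi_nf_0+O_P(\lambda/n)$. This proves (11).

A neighbour is again of type (C), and $\lambda'/\lambda=1+O(n^{-1/2})$. Replacing $\lambda'$ by $\lambda$ causes errors $O_P\{n^{-1/2}(1+\rho_n)\}$ in (10) and $O_P(n^{-1/2}+\lambda/n)$ in (11). Both are negligible. $\square$

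**Proposition 2.4.** *A sequence of type (C) is stable for $R_n$ if $\lambda=o(n^{3/4})$, and for $S_n$ if $\lambda=o(n^3)$.*

**Proof.** Assume that $n\mu^2/2\to\nu\ge0$, and fix a neighbour. Under both sequences, $N_2$ converges to the Poisson law with mean $\nu$, and $n\hat\theta_2^2=n\mu^2+O_P(n^{-1/4})$.

Fix a value $k$ of positive limiting probability and condition on $N_2=k$. It suffices to find a deterministic increasing transformation of $T_n$, which may depend on $n$ and $k$, with the same continuous limit law under both sequences. Pólya's theorem and summation over $k$ then give stability.

For $R_n$, put $x_n=\lambda n^{-1/2}(k-n\mu^2/2)$. Then
$$\xi_n=x_n+O_P(\lambda n^{-3/4})=x_n+o_P(1).$$
If $x_n$ converges, the square of (11) converges in law to a nonconstant quadratic polynomial in a normal variable. If $x_n\to\pm\infty$, then
$$(\lambda^3R_n)^{1/2}-|x_n|\,\|f_0\|=\pm Z_n\langle f_0,f_2\rangle/\|f_0\|+o_P(1),$$
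which has a nondegenerate normal limit.

For $S_n$, put $x_n=(\lambda k/n+\lambda\mu^3)^{1/2}$. If $n\mu\to\infty$, then $N_1\hat\theta_2^2/n=\mu^3\{1+o_P(1)\}$. If $n\mu$ is bounded, then $\lambda N_1\hat\theta_2^2/n$ and $\lambda\mu^3$ are both $O_P(\lambda n^{-3})=o_P(1)$. In either case $\rho_n=x_n+o_P(1+x_n)$.

Along a subsequence on which $x_n/(1+x_n)$ converges, (10) shows that $\lambda S_n/(1+x_n)^2$ converges in law to a nonzero quadratic form in two independent normal variables. All these limit laws are continuous and common to both sequences. $\square$

## 3. The statistic $W_n$

Bounded $\lambda$ is covered by Proposition 2.1, so let $\lambda\to\infty$. Write $\delta_x$ for the unit sequence at $x$, and put
$$\phi(x;\theta)=\big(x_1\delta_{x-(1,0)}-\omega_1\delta_x-\omega_3\delta_{x+(0,1)},\ \ x_2\delta_{x-(0,1)}-\omega_2\delta_x-\omega_3\delta_{x+(1,0)}\big).$$
Then $W_n=n^{-1}\|\sum_k\phi(\boldsymbol X_k;\hat\theta)\|^2$ and $E_\theta\phi(X;\theta)=0$. Define
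$$\Gamma(x,x')=\langle\phi(x;\theta),\phi(x';\theta)\rangle,\qquad\tau_\theta^2=2E\,\Gamma(\boldsymbol X_1,\boldsymbol X_2)^2,\qquad d_\theta=E|X|^2+\omega_1^2+\omega_2^2+2\omega_3^2.$$

We use Theorem 1 of Hall (1984) [7], in the following form. Let $\Gamma_{kl}=\Gamma(\boldsymbol X_k,\boldsymbol X_l)$ be a symmetric kernel, depending on $n$, with $E(\Gamma_{12}\mid\boldsymbol X_1)=0$. If
$$E(\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41})+n^{-1}E\Gamma_{12}^4=o\{(E\Gamma_{12}^2)^2\},$$
then $n^{-1}\sum_{k\ne l}\Gamma_{kl}/(2E\Gamma_{12}^2)^{1/2}$ converges in law to $N(0,1)$.

**Proposition 3.1.** *If $\lambda\to\infty$ and $\lambda=O(\sqrt n)$, then $\tau_\theta\ge c\lambda^{3/2}$ and $(W_n-d_\theta)/\tau_\theta$ converges in law to $N(0,1)$. If moreover $\lambda=o(\sqrt n)$, the sequence is stable.*

**Proof.** Let $p$ be the probability function of $X$, and put $q=\sum p(x)^2$ and $\bar p=\max p(x)$.

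*Step 1: cell probabilities.* By Chebyshev's inequality, half of the mass lies on $O(\lambda)$ points. Hence $\bar p\ge q\ge c/\lambda$.

One of the $Y_l$ has mean $\omega\ge\lambda/2$. Let $e\in\{(1,0),(0,1),(1,1)\}$ be the direction in which it moves $X$. For large $\omega$,
$$P(Y_l=k+r)\ge\tfrac12P(Y_l=k)\qquad\text{if }k\le\omega+\omega^{2/3}\text{ and }0\le r\le\omega^{1/4}.$$
The remaining values of $k$ have total probability $o(1/\lambda)$. If $x^*$ is a mode of $p$, it follows that $p(x^*+re)\ge\bar p/3$ for all these $r$. Thus
$$\bar p^{\,2}\le C\lambda^{-1/4}q,\qquad\text{and in particular}\quad q\le\bar p\to0.\tag{15}$$

*Step 2: moments.* Call two points adjacent if each coordinate differs by at most $1$. The kernel $\Gamma(x,x')$ vanishes unless $x$ and $x'$ are adjacent, and it is bounded by $C(\lambda+|x|)^2$.

Fix a connected graph on $r$ observations. By Hölder's inequality, the probability that every edge joins adjacent observations is at most $C\sum p^r$. The region $|x|>4\lambda$ makes an exponentially small contribution to any moment, whereas $\sum p^r\ge q^{r-1}\ge c\lambda^{1-r}$. Consequently
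$$E\Gamma_{12}^2\le C\lambda^4q,\qquad E\Gamma_{12}^4\le C\lambda^8q,\qquad E|\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}|\le C\lambda^8\bar p^{\,2}q.$$
Since $\Gamma(x,x)\ge\lambda^2/2$, we get $\tau_\theta^2\asymp\lambda^4q\ge c\lambda^3$. Hall's condition follows from (15) and $nq\to\infty$.

*Step 3: estimation.* We have $|\hat\theta-\theta|=O_P(\lambda/\sqrt n)=O_P(1)$. The diagonal part of $W_n$ is
$$n^{-1}\sum|\boldsymbol X_k|^2+(\hat\theta_1-\hat\theta_3)^2+(\hat\theta_2-\hat\theta_3)^2+2\hat\theta_3^2=d_\theta+O_P(\lambda).$$

The map $\phi$ is affine in $\theta$, and each partial derivative $\dot\phi$ is bounded and supported on the same sites. So the off-diagonal part equals $n^{-1}\sum_{k\ne l}\Gamma_{kl}$ plus terms linear and quadratic in $\hat\theta-\theta$. There are $O_P(n^2q)$ adjacent pairs, so the quadratic terms are $O_P(\lambda^2q)=o_P(\tau_\theta)$.

The coefficients of the linear terms have the form $2n^{-1}\sum_{k\ne l}\langle\phi(\boldsymbol X_k;\theta),\dot\phi(\boldsymbol X_l)\rangle$. They are centred. Splitting $\dot\phi$ into its mean and a centred part bounds their variance by $C\lambda^2(n\sum p^3+q)$. The linear terms are thus
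$$O_P\big\{\lambda^2(\bar pq+q/n)^{1/2}\big\}=o_P(\tau_\theta).$$
This proves the normal limit.

*Step 4: stability.* If $\lambda=o(\sqrt n)$, a neighbour satisfies $|\theta'-\theta|\to0$, so $d_{\theta'}-d_\theta=o(\lambda)$. Moreover $g_{\theta'}/g_\theta\to1$ uniformly on the torus, and Parseval's identity gives $\sum(p'-p)^2=o(q)$.

On $|x|\le4\lambda$, the kernel $\Gamma^2$ is $O(\lambda^4)$ and changes by $o(\lambda^4)$. Summing over adjacent pairs with the Cauchy–Schwarz inequality yields $\tau_{\theta'}^2-\tau_\theta^2=o(\lambda^4q)$. Hence $(W_n-d_\theta)/\tau_\theta$ is asymptotically $N(0,1)$ under $\theta'$ as well. $\square$

## 4. Sharpness of the limits

**Proposition 4.1.** *Let $t>0$, and let $\nu>0$ with $2\nu\notin\mathbb Z$. Along each of the following sequences, $\liminf\Delta_n>0$ and $\liminf\Lambda_n>0$:*

- *(a) $\theta=(0,\sqrt{2\nu/n},0)$, for all three statistics;*
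- *(b) $\theta=(tn^{3/4},\sqrt{2\nu/n},0)$, for $R_n$;*
- *(c) $\theta=(tn^3,1/n,0)$, for $S_n$;*
- *(d) $\theta=(t\sqrt n,t\sqrt n,t\sqrt n)$, for $W_n$.*

**Proof.** In each case we find the limit law along neighbours. By the first assertion of Lemma 1.2, this also describes the law under the random parameter $\tilde\theta$, up to $o_P(1)$. Below, $Z,Z',U$ denote standard normal variables.

*Cases (a) and (b).* Put $U_n=\sqrt{n/\theta_2}\,(\hat\theta_2-\theta_2)$. Then
$$n\hat\theta_2^2/2=\nu+(2\nu)^{3/4}n^{-1/4}U_n+O_P(n^{-1/2}).$$
In case (a), $H$ depends only on $z_2$ and (12) still holds, so
$$T_n^{1/2}=n^{-1/2}\,|N_2-n\hat\theta_2^2/2|\;\|Ly_2^2\|+O_P(n^{-1}).$$
In case (b), use (11), where now $|\xi_n|\to\infty$ in probability. In both cases there are deterministic $c_n>0$, $J_n\to\infty$, $\alpha_1\ge0$ and $\alpha_2>0$ such that, under $\theta$ and every neighbour,
$$c_nT_n^{1/2}=J_n|N_2-\nu|+\operatorname{sgn}(N_2-\nu)(\alpha_1Z_n-\alpha_2U_n)+o_P(1).$$
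In case (a), $\alpha_1=0$ and $Z_n$ plays no role.

Consider a neighbour with $\sqrt{n/\theta_2}\,(\theta_2'-\theta_2)\to x$. Given $N_2$ and the absence of larger counts, $N_1$ is binomial. Hence $(N_2,Z_n,U_n)$ converges in law to $(N,Z,U+x)$, with independent components and $N$ Poisson with mean $\nu$.

Put $\pi_k=P(N=k)$ and $\alpha_0^2=\alpha_1^2+\alpha_2^2$. The numbers $|k-\nu|$ are distinct and nonzero. The law of $c_nT_n^{1/2}$ therefore splits into clusters that move apart, with masses $\pi_k$ and normal shapes of variance $\alpha_0^2$. In the bootstrap law each cluster is displaced by $\pm\alpha_2U_n$. Thus
$$\liminf\Delta_n\ge\pi_0\,E\big|\Phi(\alpha_2U/\alpha_0)-\tfrac12\big|>0,$$
and $p^*$ converges in law to
$$\sum_{k:\,|k-\nu|>|N-\nu|}\pi_k+\pi_N\,\Phi(\alpha_1Z/\alpha_0).\tag{16}$$
Different values of $N$ place (16) in disjoint intervals of lengths $\pi_N$. So it is uniform only if $\Phi(\alpha_1Z/\alpha_0)$ is uniform, and this fails because $\alpha_1<\alpha_0$.

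*Case (c).* Under a neighbour with $n\theta_2'\to x\ge0$, the count $N_1$ is asymptotically Poisson with mean $x$. With probability tending to one, $N_2=0$ and $\rho_n^2=tN_1^3$. Let
$$Q_k=\lim\|\sqrt{tk^3}\,Z'f_0+Zf_1\|^2,$$
with $Z,Z'$ independent. By (10), the limit law of $\lambda S_n$ is the mixture $\Psi_x$ of the laws of the $Q_k$ with Poisson$(x)$ weights.

The true limit is $\Psi_1$, while the bootstrap produces $\Psi_{N_1}$. Now $P(N_1=0)\to e^{-1}$, and $\Psi_0\ne\Psi_1$ because their means differ. So $\liminf\Delta_n>0$.

Further, $p^*$ converges in law to $p_\infty=1-\Psi_N(Q_N)$, with $N$ an independent Poisson variable of mean $1$. Given $N=0$, $p_\infty$ is uniform. For $k\ge1$, let $x_\alpha$ be the upper $\alpha$-quantile of $\Psi_k$. Then
$$\frac{P(p_\infty\le\alpha\mid N=k)}\alpha=\frac{P(Q_k\ge x_\alpha)}{1-\Psi_k(x_\alpha)}\le\frac{e^kk!}{k^k}\le C\sqrt k .$$
This ratio tends to zero with $\alpha$. Indeed, $Q_k$ has an exponentially decaying tail, and $\Psi_k$ has components $Q_l$ whose exponential decay rates tend to zero as $l\to\infty$. By dominated convergence, $P(p_\infty\le\alpha)/\alpha\to e^{-1}$ as $\alpha\to0$. So $p_\infty$ is not uniform.

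*Case (d).* Consider a neighbour with $\omega_1'=\omega_2'\to a\ge0$. Uniformly for $|x-(\lambda,\lambda)|\le\lambda^{2/3}$, the ratio $\Gamma(x,x')/\lambda^2$ tends to $4$ if $x'=x$, to $-2$ if $x'=x\pm\mathbf 1$, and to $0$ otherwise. Other values of $x$ make a negligible contribution to $\tau_{\theta'}^2$.

Let $\varrho(a)=\sum_rP(Y-Y'=r)^2$, where $Y,Y'$ are independent Poisson variables with mean $a$. The local limit theorem for the difference of the two common shocks gives, for each fixed integer $k$,
$$P_{\theta'}(\boldsymbol X_1-\boldsymbol X_2=k\mathbf 1)\sim(4\pi\lambda)^{-1/2}\varrho(a).$$
Hence $\tau_{\theta'}^2/\tau_\theta^2\to\varrho(a)$. Here $\varrho(0)=1$, and $0<\varrho(a)<1$ for $a>0$. Also $d_{\theta'}-d_\theta=O(\lambda)=o(\tau_\theta)$.

Under $\theta$ the two coordinates coincide, and $\hat\theta_1-\hat\theta_3$ is the sample mean minus the sample variance. It converges in law to $\sqrt2\,tU$. The resampling parameter has $\tilde\omega_1=\tilde\omega_2=(\hat\theta_1-\hat\theta_3)^+$.

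By Proposition 3.1, the statistic centred by $d_\theta$ and divided by $\tau_\theta$ has limit $N(0,1)$, while its bootstrap law is asymptotically $N(0,\varrho(\tilde\omega_1))$. So $\liminf\Delta_n>0$.

Every subsequential limit of $p^*$ has the form $1-\Phi\{Z\,\varrho(\sqrt2\,tU^+)^{-1/2}\}$. Whatever the joint law of $Z$ and $U$, the argument of $\Phi$ has second moment greater than $1$. The limit is therefore not uniform. $\square$

**Remark 4.2.** Take $\nu=0.1$ in case (a). For $N=1$, the value of (16) is $1-1.05e^{-0.1}<0.05$. In the limit, each of the three nominal 5% tests rejects exactly when $N\ge1$. This has probability $1-e^{-0.1}\approx0.095$.

**Proof of Theorem 1.1.** Assume condition 3, and let $\theta_n\in\Theta_n$ be arbitrary. Every subsequence has a further subsequence of type (A), (B) or (C). For $R_n$ and $S_n$, it is stable by Propositions 2.1 and 2.4. For $W_n$, it is stable by Propositions 2.1 and 3.1. Lemma 1.2 gives conditions 1 and 2. In part (b) only types (A) and (B) occur, so Proposition 2.1 suffices.

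Conversely, if $\sqrt n\,\underline\lambda_n\not\to\infty$, then for a suitable $\nu$ the sequence in Proposition 4.1(a) belongs to $\Theta_n$ for infinitely many $n$. If $\overline\lambda_n$ is not $o(n^\kappa)$, the same holds, for a suitable $t$, for the relevant sequence among (b), (c) and (d). In either case conditions 1 and 2 both fail. $\square$

## 5. Alternatives

The consistency results of [9] assume that $\hat\theta$ converges to a point of $\Theta$. For the moment estimator this excludes, for example, every alternative with nonpositive covariance. Remark 2.2 removes this restriction.

**Corollary 5.1.** *Suppose that $E|X|^2<\infty$ and that the law of $X$ is not $P_\theta$ for any $\theta\in\overline\Theta$. Then $p^*\to0$ almost surely for each of the three tests.*

**Proof.** Almost surely, $\hat\theta$ converges to some $\theta\in\mathbb R^3$, and $\tilde\theta$ converges to a nonzero point of $\overline\Theta$. By Remark 2.2, Lemma 1.4 and (6), the bootstrap laws are tight.

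By the strong law of large numbers in $\ell^1$, $g_n$ and $\nabla g_n$ converge uniformly on the unit bidisc to the pgf $g$ of $X$ and its gradient. By (1), $T_n/n\to\|g_\theta L(g/g_\theta)\|^2$. This limit vanishes only if $g=g_\theta$.

Suppose that $g=g_\theta$. Then $g_\theta$ has nonnegative coefficients, so $g_\theta(x,0)$, $g_\theta(0,x)$ and $g_\theta(x,x)$ are nondecreasing on $[0,\infty)$. This forces $\omega_1,\omega_2,\omega_3\ge0$, contrary to the hypothesis. Hence $T_n\to\infty$ and $p^*\to0$. $\square$
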